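\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\nc}{\mathrel{|\!\!\sim}}
\newcommand{\nnc}{\mathrel{|\!\!\nsim}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Lp}[1]{\textup{(Loop$_{#1}$)}}
\newcommand{\fakeparagraph}[1]{\par\smallskip\noindent\textit{#1}\ \ }

\begin{document}
\title{Loop and Transitive Preferences on Finite Formal Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In KLM-style reasoning on concepts, the rule (Loop) reflects transitivity of
the preference relation. We determine the finite formal contexts on which it
holds even if transitivity is not assumed. For conceptual cumulative models,
these are the totally balanced contexts. For conceptual preferential models,
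they are the contexts that have Carath\'eodory number at most two and satisfy a
chordality condition. Exactly on the latter contexts, every preferential model
is equivalent to a transitive one over the same context. We also obtain both
characterizations for each loop length separately. Given the incidence table,
validity of (Loop) is decidable in polynomial time for cumulative models, and is
coNP-complete for preferential models.
\keywords{Non-monotonic reasoning \and Formal concept analysis \and Loop
\and Chordal graph \and Carath\'eodory number}
\end{abstract}

\section{Introduction}

In Formal Concept Analysis (FCA) \cite{GW}, a table of objects and features,
called a formal context, determines a lattice of concepts. Ding, Manoorkar,
Switrayni and Wang \cite{DMSW} equipped the logic of these concepts with a
defeasible consequence relation in the style of Kraus, Lehmann and Magidor (KLM)
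\cite{KLM}; see also \cite{LMPT}. They read $\phi\nc\psi$ as `the typical
objects of $\phi$ belong to $\psi$'. Typicality comes from a preference relation
on states, which must be smooth but need not be transitive. A state stands for a
set of objects in a \emph{cumulative} model, and for one object in a
\emph{preferential} model. Transitivity shows up in the logic as the rule
(Loop), by which the concepts in a cycle
$\phi_0\nc\phi_1\nc\cdots\nc\phi_0$ all have the same consequences.

In classical logic, transitivity comes for free once states are single worlds.
Smooth models of this kind validate the rule (Or), so their consequence
relations satisfy (Loop) and are also defined by transitive models \cite{KLM}.
For concepts, both rules fail: preferential models define every cumulative
relation \cite{DMSW}. However, the contexts in the proof of this fact are chosen
to fit the relation, whereas in applications of FCA the context is given in
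advance. This leads to the following question. \emph{On which formal contexts
can a non-transitive preference be detected in the conclusions drawn from it?}
Small changes in the data can affect the answer. We shall see that the context
of four animals in \cite[Section~4]{DMSW} carries no preferential model
violating (Loop), and that it does carry one once a crocodile is added.

We answer the question for all finite contexts $\PP$. For $n\geq3$, let \Lp{n} be
the rule (Loop) for cycles of $n$ concepts.
\begin{enumerate}
\item All cumulative models over $\PP$ validate \Lp{n} iff the table of $\PP$
does not contain the incidence matrix of a cycle of length between $3$ and $n$
(Theorem~\ref{thm:cum}).
\item All preferential models over $\PP$ validate \Lp{n} iff $\PP$ has
Carath\'eodory number at most $2$ and no \emph{hole} of length at most $n$
(Theorem~\ref{thm:pref}). Consequently, for preferential models, \Lp{3} holds on
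the same finite contexts as a ternary form of (Or) (Corollary~\ref{cor:or}).
\item All preferential models over $\PP$ validate (Loop) iff each of them is
equivalent to a transitive preferential model over $\PP$
(Theorem~\ref{thm:rep}).
\item Deciding the property in item 3 from the table of $\PP$ is coNP-complete,
although each fixed \Lp{n} can be tested in polynomial time
(Theorem~\ref{thm:complexity}).
\end{enumerate}

Closure of the definable sets under finite unions is a known sufficient
condition for transitivity to come for free. Gabbay and Schlechta \cite{GS}
showed that, without this closure, cumulativity splits into infinitely many
conditions. Carr et al.\ \cite{CLMR,CLMO} study preferences on the objects of a
single context, but take them to be transitive from the start. The closest
results we know concern \emph{total} preferences. Caradonna \cite{Car}
characterizes the families of menus on which the weak axiom of revealed
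preference implies rationalizability by a total preorder, and Cherchye et al.\
\cite{CDD} treat the corresponding question for linear budgets. Falakh et al.\
\cite{FRS} characterize, by the absence of critical loops, the logics in which
AGM revision is always representable by total preorders. Our holes are the
counterpart of the uncovered cycles in \cite{Car} and of the critical loops in
\cite{FRS}. In KLM models states may be incomparable, and filling in all cycles
of objects is no longer enough (Section~\ref{sec:example}). To our knowledge,
neither the characterizations above nor the hardness result were known.

\fakeparagraph{Structure of the paper.}
Section~\ref{sec:prelim} recalls the models of \cite{DMSW} and some graph
theory. Section~\ref{sec:main} proves the four results.
Section~\ref{sec:example} applies them to small contexts, and
Section~\ref{sec:conclusion} lists some open questions.

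\section{Preliminaries}\label{sec:prelim}

This section fixes notation, following \cite{DMSW,GW}, and states the facts on
graphs that we use.

\subsection{Formal Contexts and Conceptual Cumulative Models}

A \emph{formal context} $\PP=(A,X,I)$ consists of a set $A\neq\emptyset$ of
objects, a set $X$ of features, and a relation $I\subseteq A\times X$.
\emph{All contexts in this paper are finite.} For $B\subseteq A$, let
$B^\uparrow$ be the set of features shared by all objects in $B$. For
$Y\subseteq X$, let $Y^\downarrow$ be the set of objects having all features in
$Y$. We write $x^\downarrow=\{x\}^\downarrow$, $\cl{B}=B^{\uparrow\downarrow}$
and $\cl{a,b}=\cl{\{a,b\}}$. The sets $\cl{B}$ are the \emph{extents} of $\PP$.
They are exactly the intersections of sets $x^\downarrow$, the empty
intersection being $A$. We identify a concept with its extent. Extents form a
lattice with meet $E\cap F$ and join $E\vee F=\cl{E\cup F}$.

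Formulas are built from propositional variables with $\top,\bot,\wedge,\vee$. A
\emph{valuation} $V$ sends variables to extents, and the lattice operations then
give every formula $\phi$ an extent $\val{\phi}$. Such extents are called
\emph{definable}. A \emph{pointed model} $(\PP,V,a)$, where $a\in A$, satisfies
$\phi$ if $a\in\val{\phi}$.

Let $\prec$ be a binary relation on a set $S$, and let $T\subseteq S$. An
element $t\in T$ is \emph{minimal} in $T$ if there is no $s\in T$ with
$s\prec t$. The set $T$ is \emph{smooth} if for each non-minimal $t\in T$ there
is a minimal $s\in T$ with $s\prec t$.

A \emph{conceptual cumulative model} $\mathcal{M}=(S,l,\prec)$ has a non-empty
set $S$ of states, each labelled by a set $l(s)$ of pointed models. For every
formula $\phi$, the set $\widehat{\phi}$ of those states $s$ for which all
members of $l(s)$ satisfy $\phi$ is required to be smooth. We write
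$\phi\nc_{\mathcal{M}}\psi$, or just $\phi\nc\psi$, if all minimal states of
$\widehat{\phi}$ lie in $\widehat{\psi}$. The model is \emph{preferential} if
every label is a singleton, and \emph{ordered} if $\prec$ is a strict partial
order. Different states may have the same label. Two models are
\emph{equivalent} if they define the same relation $\nc$. We usually omit the
word `conceptual'.

A model \emph{validates} a rule if its relation $\nc$ is closed under that rule.
The rule (Loop) is the collection of the following rules, for $n\geq3$:
\[
\frac{\phi_0\nc\phi_1\quad\cdots\quad\phi_{n-2}\nc\phi_{n-1}\quad
\phi_{n-1}\nc\phi_0}{\phi_0\nc\phi_{n-1}}\quad\text{\Lp{n}}.
\]
Repeating $\phi_0$ shows that \Lp{n} implies \Lp{k} for $3\leq k\leq n$. Every
ordered model validates (Loop) \cite[Proposition~3]{DMSW}.

\subsection{Chordal Graphs}

Graphs are finite and simple. A graph is \emph{chordal} if it has no chordless
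cycle of length at least $4$. A vertex is \emph{simplicial} if its neighbours
form a clique.

\begin{proposition}[\cite{Dirac,FG}]\label{prop:chordal}
\begin{enumerate}
\item A chordal graph is complete or has two non-adjacent simplicial vertices.
\item A graph is chordal iff it can be emptied by repeatedly deleting a
simplicial vertex.
\item A chordal graph with $r\geq1$ vertices has at most $r$ maximal cliques,
and they can be listed in polynomial time.
\end{enumerate}
\end{proposition}

\section{Loop on a Fixed Formal Context}\label{sec:main}

In this section, we fix a context $\PP=(A,X,I)$ and an integer $n\geq3$, and let
the valuation, the states and the preference relation vary.

\begin{definition}
A cumulative model is \emph{over $\PP$} if there is a valuation $V$ such that
all pointed models in its labels have the form $(\PP,V,a)$.
\end{definition}

In such a model we regard $l(s)$ as a set of objects, or as one object if the
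model is preferential. For an extent $E$, let $\widehat{E}$ be the set of states
whose labels lie in $E$, and let $\mu(E)$ be the set of minimal states of
$\widehat{E}$.

\begin{lemma}\label{lem:basic}
Let $E$ and $F$ be definable extents in a cumulative model over $\PP$.
\begin{enumerate}
\item If $E\subseteq F$, then $\mu(F)\cap\widehat{E}\subseteq\mu(E)$.
\item If $\mu(F)\subseteq\widehat{E}$, then
$\mu(E)\cap\widehat{F}\subseteq\mu(F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 holds because $\widehat{E}\subseteq\widehat{F}$. For item 2, let
$s\in\widehat{F}\setminus\mu(F)$. Smoothness gives
$t\in\mu(F)\subseteq\widehat{E}$ with $t\prec s$, so $s\notin\mu(E)$. \qed
\end{proof}

Write $\phi\sim\psi$ if $\phi\nc\psi$ and $\psi\nc\phi$. By item 2, this holds
iff $\mu(\val{\phi})=\mu(\val{\psi})$. Hence $\sim$ is an equivalence relation,
and equivalent formulas have the same consequences.

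\subsection{Characterization for Conceptual Cumulative Models}

\begin{definition}
For $k\geq3$, a \emph{$k$-crown} of $\PP$ consists of objects $a_i$ and features
$x_i$, for $i\in\ZZ_k$, such that $a_iIx_j$ iff $j\in\{i,i+1\}$. A context with
no crown is \emph{totally balanced}.
\end{definition}

The next lemma is a form, with control of the length, of the known connection
between totally balanced tables and crown-free lattices (cf.~\cite{BG}).

\begin{lemma}\label{lem:crown}
Let $k\geq3$. Suppose that $B_i\subseteq A$ and $Y_i\subseteq X$, for
$i\in\ZZ_k$, satisfy $B_i\times Y_j\subseteq I$ iff $j\in\{i,i+1\}$. Then $\PP$
has an $h$-crown with $3\leq h\leq k$.
\end{lemma}
\begin{proof}
We use induction on the number of these $2k$ sets that are not singletons. If
there are none, we have a crown. Otherwise, by rotating the indices and possibly
exchanging the roles of objects and features, we may assume that $Y_0$ is not a
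singleton. Choose $x\in Y_0$ with $B_1\not\subseteq x^\downarrow$. Both $B_0$
and $B_{k-1}$ are contained in $x^\downarrow$. Let $h\geq3$ be least with
$B_{h-1}\subseteq x^\downarrow$. Then $B_0,\dots,B_{h-1}$ and
$\{x\},Y_1,\dots,Y_{h-1}$ satisfy the hypothesis for $h\leq k$, with fewer
non-singletons. \qed
\end{proof}

\begin{theorem}\label{thm:cum}
All cumulative models over a finite context $\PP$ validate \Lp{n} iff $\PP$ has
no $k$-crown with $3\leq k\leq n$. In particular, they all validate
\textup{(Loop)} iff $\PP$ is totally balanced.
\end{theorem}
\begin{proof}
Suppose that \Lp{n} fails in a model over $\PP$. Take a shortest cycle
$\phi_i\nc\phi_{i+1}$, $i\in\ZZ_k$, whose members are not all equivalent. Then
$3\leq k\leq n$. Assume that $\phi_i\nc\phi_j$ for some $j\notin\{i,i+1\}$. Then
$\phi_j,\phi_{j+1},\dots,\phi_i$ is a shorter cycle containing $\phi_{i-1}$, so
$\phi_{i-1}\sim\phi_i$. Deleting $\phi_i$ from the original cycle therefore
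leaves a shorter cycle whose members are not all equivalent, which is
impossible. Thus $\phi_i\nc\phi_j$ iff $j\in\{i,i+1\}$. Now apply
Lemma~\ref{lem:crown}, with $B_i$ the union of the labels of the states in
$\mu(\val{\phi_i})$ and $Y_j=\val{\phi_j}^\uparrow$.

Conversely, take a $k$-crown with $k\leq n$. For $i\in\ZZ_k$, introduce a state
$s_i$ labelled $\{a_i\}$ and a state $t_i$ labelled $\{a_i,a_{i+1},a_{i+2}\}$.
Let $\prec$ consist of all pairs $t_i\prec s_j$ and $s_{i+1}\prec s_i$. Let $E$
be any extent. If $\widehat{E}$ contains some $t_i$, it is clearly smooth.
Otherwise, whenever $s_i,s_{i+1}\in\widehat{E}$, we have $a_{i+2}\notin E$, so
$s_{i+1}$ is minimal. Again $\widehat{E}$ is smooth. Put
$V(p_i)=x_i^\downarrow$. Then $\mu(\val{p_i})=\{s_i\}$, so $p_i\nc p_{i+1}$ for
all $i$, while $p_0\nnc p_{k-1}$. Hence \Lp{k} fails, and so does \Lp{n}. \qed
\end{proof}

\subsection{Acyclic Contexts}

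The states $t_i$ above are not available in a preferential model. The right
condition for these models concerns the difference between joins and unions of
extents.

\begin{definition}\label{def:acyclic}
The context $\PP$ has \emph{Carath\'eodory number at most $2$} if
$\cl{B}=\bigcup_{a,b\in B}\cl{a,b}$ for all non-empty $B\subseteq A$. For
$k\geq4$, a \emph{$k$-hole} of $\PP$ is a family of objects $a_i$, $i\in\ZZ_k$,
such that
\[
\cl{a_i,a_j}\not\subseteq\bigcup_{h\in\ZZ_k}\cl{a_h,a_{h+1}}
\qquad\text{whenever } j\notin\{i-1,i,i+1\}.
\]
We call $\PP$ \emph{$n$-acyclic} if it has Carath\'eodory number at most $2$ and
no $k$-hole with $4\leq k\leq n$. It is \emph{acyclic} if it is $n$-acyclic for
every $n$.
\end{definition}

For $U\subseteq A$, let $G_U$ be the graph on
$\{a\in A\mid\cl{\{a\}}\subseteq U\}$ in which distinct $a,b$ are adjacent iff
$\cl{a,b}\subseteq U$. Then $\PP$ has a $k$-hole iff some $G_U$ has a chordless
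cycle of length $k$. Indeed, such a cycle stays chordless when $U$ is shrunk to
$\bigcup_h\cl{a_h,a_{h+1}}$. The word `acyclic' is borrowed from hypergraphs
\cite{BFMY}: the two conditions express conformality and chordality of the
family of extents inside $U$, for every $U$. Item 3 of the next lemma is an
instance of Gilmore's criterion for conformality (see \cite{Berge}).

\begin{lemma}\label{lem:car}
The following are equivalent.
\begin{enumerate}
\item $\PP$ has Carath\'eodory number at most $2$.
\item $\cl{D\cup\{a_0,a_1,a_2\}}=\bigcup_{i\in\ZZ_3}\cl{D\cup\{a_{i-1},a_i\}}$
for all $D\subseteq A$ and $a_0,a_1,a_2\in A$.
\item If an object $z$ lacks each of the features $x_0,x_1,x_2$, then it lacks a
feature $y$ such that $x_i^\downarrow\cap x_j^\downarrow\subseteq y^\downarrow$
for all $i\neq j$.
\end{enumerate}
\end{lemma}
\begin{proof}
($1\Rightarrow3$) Let $B=\bigcup_{i\neq j}(x_i^\downarrow\cap x_j^\downarrow)$.
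If $B=\emptyset$, take $y=x_0$. Otherwise any $a,b\in B$ share one of the $x_i$,
so $z\notin\cl{a,b}$. Hence $z\notin\cl{B}$, that is, $z$ lacks some
$y\in B^\uparrow$.

($3\Rightarrow2$) Suppose that $z$ is outside the right-hand side. For each $i$,
it lacks some $x_i\in(D\cup\{a_{i-1},a_i\})^\uparrow$. The feature $y$ given by
item 3 is shared by all of $D\cup\{a_0,a_1,a_2\}$, so $z$ is outside the
left-hand side. The other inclusion is trivial.

($2\Rightarrow1$) If $|B|\geq3$, item 2 writes $\cl{B}$ as a union of closures
of smaller non-empty subsets of $B$. Use induction on $|B|$. \qed
\end{proof}

We now lift acyclicity from objects to extents. Item 2 below is a variant of the
known fact that the absence of short chordless cycles passes from a flag complex
to its face complex (cf.~\cite{JS}).

\begin{lemma}\label{lem:lift}
Let $\PP$ be $n$-acyclic, and let $(D_v)_{v\in N}$ be a finite family of extents
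contained in a set $U\subseteq A$. Let $H$ be the graph on $N$ in which distinct
$v,w$ are adjacent iff $D_v\vee D_w\subseteq U$.
\begin{enumerate}
\item For every non-empty clique $Q$ of $H$, we have
$\bigvee_{v\in Q}D_v\subseteq U$.
\item $H$ has no chordless cycle of length $k$ with $4\leq k\leq n$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $B=\bigcup_{v\in Q}D_v$. If $B$ is empty, so is the join. Otherwise the
join is the union of the sets $\cl{a,b}$ with $a,b\in B$. Each of them lies in
some $D_v\vee D_w$ with $v,w\in Q$, and hence in $U$.

2. Suppose that $D_0,\dots,D_{k-1}$ are the extents along such a cycle. All
their objects are vertices of $G_U$. If $i$ and $j$ are distinct and
non-adjacent, the Carath\'eodory condition gives an object of $D_i$ and an
object of $D_j$ that are distinct and non-adjacent in $G_U$. Choose such pairs
$a\in D_0$, $c\in D_2$, and $b_j\in D_1$, $d_j\in D_j$ for $3\leq j\leq k-1$.

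Consecutive terms of $c,d_3,\dots,d_{k-1},a$ are equal or adjacent in $G_U$. Let
$\pi$ be a shortest path from $c$ to $a$ that uses only these objects. It has no
chords, has at most $k-1$ vertices, and has an inner vertex, say $d_j$. The
object $b=b_j$ is equal or adjacent to each of $a$ and $c$. As $a$ and $c$ are
distinct and non-adjacent, $b$ is adjacent to both. Moreover $b$ is not on
$\pi$, since otherwise $\pi$ would be $c,b,a$ and we would have $b=d_j$.

So $b$ is adjacent to both ends of $\pi$, but not to $d_j$. On each side of
$d_j$, take the nearest vertex of $\pi$ adjacent to $b$. The segment of $\pi$
between these two vertices forms, together with $b$, a chordless cycle of $G_U$
of length between $4$ and $k$. This contradicts $n$-acyclicity. \qed
\end{proof}

Given a list of extents $E_1,\dots,E_m$ with $m\geq2$, define the \emph{shared
part} of $E_i$ by
\[
E_i^\circ=\bigvee_{j\neq i}(E_i\cap E_j)\subseteq E_i .
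\]
The following lemma says that two shared parts can be merged without bringing in
any new object.

\begin{lemma}\label{lem:merge}
Let $\PP$ be $n$-acyclic, and let $E_1,\dots,E_m$ be extents with
$3\leq m\leq n$. There are distinct $i,j\in\{2,\dots,m\}$ such that
$E_i^\circ\vee E_j^\circ\subseteq E_1^\circ\cup\dots\cup E_m^\circ$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:lift} with $U=\bigcup_hE_h^\circ$, with $N$ the set of
two-element subsets of $\{1,\dots,m\}$, and with $D_{\{i,j\}}=E_i\cap E_j$. The
pairs containing a given index $h$ form a clique of $H$, because their extents
all lie in $E_h^\circ$. So each index occurs in at most two vertices of a
chordless cycle of length $k\geq4$. Counting occurrences gives $2k\leq2m\leq2n$,
which Lemma~\ref{lem:lift}(2) excludes. Hence $H$ is chordal.

By Proposition~\ref{prop:chordal}(1), $H$ has a simplicial vertex $\{i,j\}$ not
containing $1$. If $H$ is complete, take $\{2,3\}$; otherwise, use that two
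non-adjacent vertices are disjoint pairs. Every pair meeting $\{i,j\}$ is equal
or adjacent to $\{i,j\}$, so these pairs form a clique. The join of their
extents is $E_i^\circ\vee E_j^\circ$, and it lies in $U$ by
Lemma~\ref{lem:lift}(1). \qed
\end{proof}

\subsection{Characterization for Conceptual Preferential Models}

\begin{definition}
Let $\mathcal{E}=(E_1,\dots,E_m)$ be a list of definable extents in a
preferential model over $\PP$. A state $s$ is \emph{stable for $\mathcal{E}$} if
it lies in some $\widehat{E_i}$, and $s\in\mu(E_i)$ for every $i$ with
$s\in\widehat{E_i}$.
\end{definition}

If $\bigcup_iE_i$ is itself definable, as in classical logic, its minimal states
are stable. The next lemma provides enough stable states without this
assumption. It yields both soundness and the representation theorem.

\begin{lemma}\label{lem:stable}
Let $\PP$ be $n$-acyclic. Let $\mathcal{E}=(E_1,\dots,E_m)$, with
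$1\leq m\leq n$, be a list of definable extents in a preferential model over
$\PP$. If all states stable for $\mathcal{E}$ lie in $\widehat{E_1}$, then all
states in $\mu(E_1)$ are stable for $\mathcal{E}$.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=1$ being trivial. Let $m\geq2$ and
$i\geq2$. Every $s\in\mu(E_i)$ lies in $\widehat{E_j}$ for some $j\neq i$, as
otherwise $s$ would be a stable state outside $\widehat{E_1}$. If $m=2$, this
says that $\mu(E_2)\subseteq\widehat{E_1}$, and Lemma~\ref{lem:basic}(2)
finishes the proof.

Let $m\geq3$. The shared parts are definable, and we have just shown that
$\mu(E_i)\subseteq\widehat{E_i^\circ}$ for $i\geq2$. By
Lemma~\ref{lem:basic}(2),
\begin{equation}\label{eq:shared}
\mu(E_i^\circ)\subseteq\mu(E_i)\qquad\text{for } i\geq2 .
\end{equation}
Renumber $E_2,\dots,E_m$ so that Lemma~\ref{lem:merge} gives the indices $m-1$
and $m$. Consider the following list of length $m-1$:
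\[
\mathcal{E}'=(E_1,\ E_2^\circ,\ \dots,\ E_{m-2}^\circ,\
E_{m-1}^\circ\vee E_m^\circ).
\]

We claim that every state $s$ stable for $\mathcal{E}'$ is stable for
$\mathcal{E}$. The label of $s$ is a single object $a$, and
$a\in E_1\cup E_2^\circ\cup\dots\cup E_m^\circ$ by Lemma~\ref{lem:merge}. In
particular, $s$ lies in some $\widehat{E_i}$. If $a\in E_1$, then
$s\in\mu(E_1)$, since $E_1$ occurs in $\mathcal{E}'$. Suppose that $a\in E_i$
with $i\geq2$. Then either $a\in E_i^\circ$, or $a\in E_j$ for some $j\neq i$,
in which case again $a\in E_i\cap E_j\subseteq E_i^\circ$. Now $E_i^\circ$ is
contained in a member of $\mathcal{E}'$, and $s$ is minimal in that member. By
Lemma~\ref{lem:basic}(1) and (\ref{eq:shared}), we get
$s\in\mu(E_i^\circ)\subseteq\mu(E_i)$. This proves the claim.

By the claim, all states stable for $\mathcal{E}'$ lie in $\widehat{E_1}$. By
induction, every state in $\mu(E_1)$ is stable for $\mathcal{E}'$, and hence for
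$\mathcal{E}$. \qed
\end{proof}

\begin{proposition}[Soundness]\label{prop:sound}
If $\PP$ is $n$-acyclic, then every preferential model over $\PP$ validates
\Lp{n}.
\end{proposition}
\begin{proof}
Suppose that $\phi_i\nc\phi_{i+1}$ for all $i\in\ZZ_n$, and consider the list
$(\val{\phi_0},\dots,\val{\phi_{n-1}})$. A stable state that lies in
$\widehat{\phi_i}$ is minimal there, so it lies in $\widehat{\phi_{i+1}}$. Thus
every stable state lies in all the sets $\widehat{\phi_i}$. By
Lemma~\ref{lem:stable}, every minimal state of $\widehat{\phi_0}$ is stable, and
so it lies in $\widehat{\phi_{n-1}}$. \qed
\end{proof}

\begin{proposition}\label{prop:counter}
If $\PP$ is not $n$-acyclic, then \Lp{n} fails in a finite preferential model
over $\PP$ in which $\widehat{E}$ is smooth for every extent $E$.
\end{proposition}
\begin{proof}
We first find $k$ with $3\leq k\leq n$, objects $a_i$ for $i\in\ZZ_k$, and a set
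$D\subseteq A$, such that $C_i=\cl{D\cup\{a_{i-1},a_i\}}$ and $U=\bigcup_iC_i$
satisfy the following for all $i$:
\begin{enumerate}
\item[(a)] no extent contained in $U$ includes $D\cup\{a_i,a_{i+1},a_{i+2}\}$;
\item[(b)] $a_j\in C_i$ only if $j\in\{i-1,i\}$.
\end{enumerate}
If the Carath\'eodory condition fails, take $k=3$ and a counterexample to
Lemma~\ref{lem:car}(2). This gives (a), and (b) follows from (a). Otherwise,
take a $k$-hole with $k\leq n$ and put $D=\emptyset$. No extent inside $U$
contains two non-consecutive objects of the hole, which gives both (a) and (b).

For $b\in A\setminus U$, $d\in D$ and $i\in\ZZ_k$, introduce a state $o_b$
labelled $b$, a state $r_d$ labelled $d$, and states $s_i$ and $s_{i,d}$
labelled $a_i$. Each $o_b$ is preferred to every state $r_d$, $s_i$ and
$s_{i,d}$. The only other preferences are
\[
r_d\prec s_{i,d},\qquad s_{i+1}\prec s_i,\qquad s_{i+1,d}\prec s_i .
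\]

Let $E$ be an extent. If $E\not\subseteq U$, then $\widehat{E}$ contains some
$o_b$, and so it is smooth. Let $E\subseteq U$. Every $r_d\in\widehat{E}$ is
minimal. A state $s_{i,d}\in\widehat{E}$ is minimal if $d\notin E$, and lies
above the minimal state $r_d$ otherwise. A state $s_i\in\widehat{E}$ is minimal
if $a_{i+1}\notin E$, so suppose that $a_{i+1}\in E$. If there is
$d\in D\setminus E$, then $s_{i+1,d}$ is a minimal state below $s_i$. If
$D\subseteq E$, then $a_{i+2}\notin E$ by (a), so $s_{i+1}$ is a minimal state
below $s_i$. Hence $\widehat{E}$ is smooth.

By (b), $\mu(C_i)=\{s_i\}\cup\{r_d\mid d\in D\}$. Put $V(p_i)=C_i$. Then
$p_i\nc p_{i+1}$ for all $i$, because $D\cup\{a_i\}\subseteq C_{i+1}$. But
$p_0\nnc p_{k-1}$, because $a_0\notin C_{k-1}$. So \Lp{k} fails, and so does
\Lp{n}. \qed
\end{proof}

Together, the two propositions give the characterization.

\begin{theorem}\label{thm:pref}
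All preferential models over a finite context $\PP$ validate \Lp{n} iff $\PP$ is
$n$-acyclic.
\end{theorem}

\begin{remark}\label{rem:variants}
The countermodels are smooth on all extents. So Theorems~\ref{thm:cum}
and~\ref{thm:pref} remain true if we fix one valuation under which every extent
is definable. Alternatively, if the valuation may vary, Theorem~\ref{thm:pref}
remains true when each object labels at most one state. To see this, delete the
states $r_d$ and $s_{i,d}$ above, and send all variables other than the $p_i$ to
$C_0$. Every definable extent then includes $D$ or equals $\val{\bot}$. In the
first case the smoothness argument does not need the deleted states, and in the
second case the extent contains no label.
\end{remark}

For $n=3$, only the Carath\'eodory condition is left. It links (Loop) to the
following weak form of (Or):
\[
\frac{\phi\vee\psi\nc\delta\qquad\psi\vee\chi\nc\delta\qquad
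\chi\vee\phi\nc\delta}{\phi\vee\psi\vee\chi\nc\delta}\quad\text{(Or$_3$)}.
\]

\begin{corollary}\label{cor:or}
All preferential models over a finite context $\PP$ validate \Lp{3} iff they all
validate \textup{(Or$_3$)}.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:pref}, the first property says that $\PP$ has Carath\'eodory
number at most $2$. In that case $\val{\phi\vee\psi\vee\chi}$ is the union of
the three pairwise joins, and (Or$_3$) follows from Lemma~\ref{lem:basic}(1).
Otherwise, take $D,a_0,a_1,a_2$ and an object $z$ that lies only in the
left-hand side of Lemma~\ref{lem:car}(2). Interpret $\phi,\psi,\chi$ as the
three extents $\cl{D\cup\{a_i\}}$, and let $\delta=\bot$. Take a single state
labelled $z$, with $\prec$ empty. The premises of (Or$_3$) hold vacuously, and
its conclusion fails. \qed
\end{proof}

\subsection{Representation by Conceptual Preferential Ordered Models}

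By \cite{DMSW}, a cumulative relation satisfying (Loop) has a preferential
ordered model, whose labels may come from other contexts. Over an acyclic
context, the given objects suffice.

\begin{theorem}\label{thm:rep}
For a finite context $\PP$, the following are equivalent.
\begin{enumerate}
\item All preferential models over $\PP$ validate \textup{(Loop)}.
\item $\PP$ is acyclic.
\item Every preferential model over $\PP$ is equivalent to a preferential
ordered model over $\PP$ with the same valuation.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:pref} gives $1\Rightarrow2$, and $3\Rightarrow1$ holds because
ordered models validate (Loop). Assume item 2, and let $\mathcal{M}$ be a
preferential model over $\PP$.

For each definable extent $E$ and each $s\in\mu(E)$, we build a finite sequence
$t_1,t_2,\dots$ of states of $\mathcal{M}$. Suppose that $t_1,\dots,t_r$ have
been chosen outside $\widehat{E}$, where $r\geq0$. Let $\mathcal{E}_r$ list,
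starting with $E$, all definable extents $F$ such that $\widehat{F}$ contains
none of $t_1,\dots,t_r$. If $s$ is stable for $\mathcal{E}_r$, put $t_{r+1}=s$
and stop. Otherwise Lemma~\ref{lem:stable}, which now applies to lists of any
length, gives a state outside $\widehat{E}$ that is stable for $\mathcal{E}_r$.
Take it as $t_{r+1}$. It lies in some member of $\mathcal{E}_r$, so
$\mathcal{E}_{r+1}$ is shorter than $\mathcal{E}_r$. Hence the construction
stops, and the sequence has two properties.
\begin{enumerate}
\item[(i)] Its first term in $\widehat{E}$ is $s$.
\item[(ii)] If $F$ is definable and $t_{r+1}$ is the first term in
$\widehat{F}$, then $t_{r+1}\in\mu(F)$. Indeed, $F$ occurs in $\mathcal{E}_r$,
and $t_{r+1}$ is stable for $\mathcal{E}_r$.
\end{enumerate}

Let $\mathcal{N}$ be the disjoint union of copies of all these sequences, with
the labels inherited from $\mathcal{M}$. Order each sequence linearly, earlier
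terms being preferred, and leave different sequences incomparable. This is a
strict partial order in which every subset is smooth. The set of states is
non-empty because $\mu(A)\neq\emptyset$. For a definable extent $F$, the minimal
states of $\widehat{F}$ in $\mathcal{N}$ are copies of states in $\mu(F)$ by
(ii), and every state in $\mu(F)$ has such a copy by (i). Therefore
$\mathcal{N}$ is equivalent to $\mathcal{M}$. \qed
\end{proof}

\subsection{Complexity}

We now ask how hard these conditions are to test when $\PP$ is given by its
incidence table. We shall encode the satisfying assignments of a formula as
holes. The difficulty is that adding a chord to a long cycle usually creates
shorter chordless cycles. Each falsified clause must therefore triangulate the
whole cycle, and the triangulations from different clauses must be compatible.
The following graphs achieve this.

Let $m\geq2$. For $i,j\in\ZZ_{3m}$, put
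\[
R(i,j)=
\begin{cases}
\emptyset & \text{if } j-i\in\{-1,0,1\},\\
\{i\} & \text{if } j-i\in\{2,\dots,m\},\\
\{j\} & \text{if } i-j\in\{2,\dots,m\},\\
\{i,j\} & \text{otherwise.}
\end{cases}
\]
The cases are disjoint, and $R(i,j)=R(j,i)$. For $K\subseteq\ZZ_{3m}$, let
$\Gamma(K)$ be the graph on $\ZZ_{3m}$ in which distinct $i,j$ are adjacent iff
$R(i,j)\subseteq K$. Note that $\Gamma(\emptyset)$ is a chordless cycle of
length $3m$.

\begin{lemma}\label{lem:gadget}
If $K\neq\emptyset$ and $K+m=K$, then $\Gamma(K)$ is chordal.
\end{lemma}
\begin{proof}
The set $K$ is a clique. The neighbours of a vertex $v\notin K$ are $v-1$, $v+1$
and the members of $N(v)=K\cap\{v-1,\dots,v-m\}$. If also $v+1\notin K$, then
$N(v+1)=N(v)$, since neither $v$ nor $v-m$ is in $K$.

Take a maximal run of consecutive vertices outside $K$, and delete its vertices
from first to last. When $v$ is deleted, $v-1$ is either in $N(v)$ or already
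deleted. So the remaining neighbours of $v$ are $N(v)\cup\{v+1\}$. They form a
clique, because either $v+1\in K$ or $N(v+1)=N(v)$. After all runs are deleted,
only the clique $K$ is left. Now apply Proposition~\ref{prop:chordal}(2). \qed
\end{proof}

\begin{lemma}\label{lem:reduction}
From a 3-CNF formula $\Phi$ one can compute in polynomial time a context of
Carath\'eodory number at most $2$ that has a hole iff $\Phi$ is satisfiable.
\end{lemma}
\begin{proof}
We may assume that $\Phi$ has $m\geq2$ clauses $c_0,\dots,c_{m-1}$, viewed as
sets of literals, and that its variables are among $q_i$, $i\in\ZZ_{3m}$. For
$i\in\ZZ_{3m}$, let $c_i=c_{i\bmod m}$. Let $Z$ be the set of all $6m$ literals.
We call $i$ the \emph{position} of $q_i$ and of $\neg q_i$. For literals
$u,v\in Z$ at positions $i,j$, possibly with $u=v$, put
\[
\lambda(u,v)=\{u,v\}\cup\bigcup_{h\in R(i,j)}c_h\ \subseteq Z .
\]
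Let $W=\{w_u\mid u\in Z\}$ be a disjoint copy of $Z$.

\fakeparagraph{The graphs.}
For $T\subseteq Z$, let $H_T$ be the graph on $\{w_u\mid u\in T\}$ in which
distinct $w_u,w_v$ are adjacent iff $\lambda(u,v)\subseteq T$. Let
$K_T=\{i\mid c_i\subseteq T\}$, so that $K_T+m=K_T$. The graph $H_T$ arises from
$\Gamma(K_T)$ by deleting the positions at which $T$ has no literal, and
replacing each position at which it has two literals by two adjacent twins. A
chordless cycle of length at least $4$ cannot contain two such twins. By
Lemma~\ref{lem:gadget}, $H_T$ therefore fails to be chordal iff
\begin{equation}\label{eq:sat}
T \text{ includes no clause, and has a literal at every position.}
\end{equation}
The set of literals that are false under a satisfying assignment has property
(\ref{eq:sat}). Conversely, given (\ref{eq:sat}), choose one literal of $T$ at
each position and make it false. Every clause has a literal outside $T$, and
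this literal is true. Hence some $H_T$ is not chordal iff $\Phi$ is satisfiable.

Each $H_T$ has at most $6m$ maximal cliques, which can be listed in polynomial
time. In the chordal case this is Proposition~\ref{prop:chordal}(3). In the
other case they correspond to the $3m$ edges of $\Gamma(\emptyset)$.

\fakeparagraph{The context.}
Let $A=Z\cup W$. Call $E\subseteq A$ \emph{closed} if $\lambda(u,v)\subseteq E$
whenever $w_u,w_v\in E$, where $u=v$ is allowed. The features are the following
subsets of $A$, with membership as the incidence relation:
\begin{itemize}
\item $A\setminus\{w\}$, for $w\in W$;
\item $(Z\setminus\{u\})\cup Q$, for $u\in Z$ and $Q$ a maximal clique of
$H_{Z\setminus\{u\}}$.
\end{itemize}
This table is computable in polynomial time. All features are closed, so all
extents are closed. Conversely, let $E$ be closed. An object $w\in W\setminus E$
is separated from $E$ by a feature of the first kind. If $u\in Z\setminus E$,
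then $E\cap W$ is a possibly empty clique of $H_{Z\setminus\{u\}}$, so $u$ is
separated from $E$ by a feature of the second kind. Thus the extents are exactly
the closed sets, and
\[
\cl{B}=B\cup\bigcup_{w_u,w_v\in B}\lambda(u,v).
\]
This formula shows that the Carath\'eodory number is at most $2$. It also shows
that, for $U\subseteq A$, every element of $U\cap Z$ is adjacent to all other
vertices of $G_U$, and that the rest of $G_U$ is the subgraph of $H_{U\cap Z}$
induced by its vertices in $U$. For $U=T\cup W$ this subgraph is all of $H_T$.
So some $G_U$ is not chordal iff some $H_T$ is not chordal, that is, iff $\Phi$
is satisfiable. \qed
\end{proof}

\begin{theorem}\label{thm:complexity}
Let a finite context $\PP$ be given by its incidence table.
\begin{enumerate}
\item Whether all cumulative models over $\PP$ validate \textup{(Loop)} is
decidable in polynomial time.
\item For each fixed $n$, whether all preferential models over $\PP$ validate
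\Lp{n} is decidable in polynomial time.
\item Deciding whether all preferential models over $\PP$ validate
\textup{(Loop)} is coNP-complete, even for contexts of Carath\'eodory number at
most $2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 follows from Theorem~\ref{thm:cum}, since totally balanced matrices can
be recognized in polynomial time \cite{Lubiw}. For item 2, by
Theorem~\ref{thm:pref} it suffices to test Lemma~\ref{lem:car}(3) and to inspect
all tuples of at most $n$ objects. For item 3, a failure of acyclicity is
certified by a set $B$ violating the Carath\'eodory condition, or by a hole. The
objects of a hole are distinct, so both certificates have polynomial size, and
they can be checked in polynomial time. Hardness follows from
Lemma~\ref{lem:reduction} and Theorem~\ref{thm:rep}. \qed
\end{proof}

\section{Example}\label{sec:example}

We first apply the results to the context $\PP$ of \cite[Section~4]{DMSW}, which
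consists of the first four rows of Table~\ref{tab:animals}.

\begin{table}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $x_1$ & $x_2$ & $x_3$ & $x_4$ & $x_5$\\
 & \ mammal\ \ & \ viviparous\ \ & \ oviparous\ \ & \ small\ \
 & \ warm-blooded\ \ \\
\hline
$a_1$ Platypus & $\times$ & & $\times$ & & $\times$\\
$a_2$ Tiger & $\times$ & $\times$ & & & $\times$\\
$a_3$ Sparrow & & & $\times$ & $\times$ & $\times$\\
$a_4$ Scorpion & & $\times$ & & $\times$ & \\
\hline
$a_5$ Crocodile & & & $\times$ & & \\
\hline
\end{tabular}
\smallskip
\caption{The context of four animals, and one additional object}
\label{tab:animals}
\end{table}

The objects $a_2,a_3,a_4$ and the features $x_2,x_5,x_4$ form a $3$-crown, so
(Loop) fails in some cumulative model over $\PP$. Nevertheless, $\PP$ is
acyclic. For the Carath\'eodory condition, note that $\cl{a_1,a_4}=A$. The only
sets of at least three objects that omit $a_1$ or $a_4$ are $\{a_1,a_2,a_3\}$,
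which is an extent, and $\{a_2,a_3,a_4\}$, whose closure adds only
$a_1\in\cl{a_2,a_3}$. There is no hole, since a hole would use all four objects,
and the union in Definition~\ref{def:acyclic} would then be $A$. By
Theorem~\ref{thm:rep}, every preferential model over $\PP$ is equivalent to an
ordered one, although (Or) fails over $\PP$ \cite[Section~4]{DMSW}.

In \cite{DMSW}, a failure of (Loop) is illustrated over this context, with
states $s_i$ labelled $a_i$ and the preference cycle
$s_2\prec s_4\prec s_3\prec s_2$. This does not conflict with our result,
because $\widehat{\top}$ is not smooth in that structure: no state of the cycle
is minimal or lies above a minimal state. Our result shows that no other
preference on these four objects would work either.

One more object repairs the illustration. Add the crocodile $a_5$. It belongs to
$\cl{\{a_2,a_3,a_4\}}$, but not to the closure of any two of these three
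objects, so the Carath\'eodory condition now fails. Keep the preference cycle,
put $s_2,s_3,s_4\prec s_1$, and let a state $s_5$ labelled $a_5$ be preferred to
all the others. Smoothness is clear for extents containing $a_5$. Every other
extent lies in $x_2^\downarrow$, $x_4^\downarrow$ or $x_5^\downarrow$, and on
the states of each of these $\prec$ is a linear order. So we have a preferential
model. In it,
\[
\text{small}\nc\text{viviparous}\nc\text{warm-blooded}\nc\text{small},
\qquad\text{but}\qquad\text{small}\nnc\text{warm-blooded}.
\]

Two further contexts show that both parts of Definition~\ref{def:acyclic} are
needed. First, take a $k$-crown with $k\geq4$, and add an object $z$ with no
features. A set of objects lies in some $\{a_i,a_{i+1}\}$ or contains one or two
objects whose closure is $A$, so the Carath\'eodory number is at most $2$. The
only hole is the $k$-cycle itself. Hence, for preferential models, \Lp{k-1}
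holds over this context and \Lp{k} fails.

Second, take objects $a_0,a_1,a_2,a_3,z$, with the three-element subsets of
$\{a_0,a_1,a_2,a_3\}$ as features. Every $G_U$ is complete, and the closure of
any three objects is the union of the closures of their pairs. So all cycles of
objects, including triangles, are filled in. Yet $z$ lies in
$\cl{\{a_0,a_1,a_2,a_3\}}$ and in no $\cl{a_i,a_j}$, so \Lp{3} fails in a
preferential model over this context.

\section{Conclusion and Future Works}\label{sec:conclusion}

We have identified the finite contexts over which (Loop) needs no transitivity
assumption: the totally balanced ones for cumulative models, and the acyclic
ones for preferential models. Over an acyclic context, any smooth preference
between states labelled by objects can be replaced by a strict partial order on
copies of those states, without changing any conclusion. Recognizing these
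contexts from their tables is coNP-complete.

Three questions remain open here. The first concerns infinite contexts. The
proofs of Theorem~\ref{thm:cum} and Proposition~\ref{prop:sound} do not use
finiteness, but those of Proposition~\ref{prop:counter} and
Theorem~\ref{thm:rep} do. The second is to characterize (Loop) when both
restrictions of Remark~\ref{rem:variants} are imposed together, so that every
extent is definable and no object labels two states. The third is whether
acyclicity remains hard to decide when the whole concept lattice is part of the
input.

\end{document}
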